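# A Sharp Threshold for Recovering Nonlinear Causal Relations from Temporally Aggregated I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery from $n$ independent sums of $k$ consecutive states of a nonlinear time-delayed system. Such aggregation is known to break the functional forms and conditional independences on which non-temporal methods rely. We determine how much causal information it destroys, for nonparametric autoregressions with saturating mechanisms and unknown light-tailed additive noise. Under regularity and nondegeneracy conditions there are exactly two regimes. If $\log n/\log k\to\infty$, the entire summary graph can be estimated consistently, even with feedback and unknown $k$. Otherwise, a feature of the graph can be estimated consistently if and only if it is determined by which pairs of variables have a common ancestor. The positive result rests on a formula that reads each direct edge from the distribution of just two aggregated variables, whatever hidden components are present. The negative result rests on an imitation theorem: every model is matched, to any prescribed polynomial accuracy in $k$, by a smooth model on any other graph with the same common-ancestor pairs.

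## 1 Introduction

Causal discovery methods for i.i.d. data are routinely applied to totals and averages, such as yearly accounts or daily sales. The interactions behind these data act with a short delay, and each record adds up many of their steps. Fisher (1970) and Granger (1988) regarded this aggregation as a main reason why instantaneous causal models arise. For linear systems the view can be made precise: highly aggregated data satisfy an instantaneous model with the coefficients of the delayed one (Gong et al., 2017).

Fan, Gong and Zhang (2024) showed that nonlinear systems behave differently. Aggregation generally destroys the additive noise form, and it destroys the conditional independence of a chain or a fork. The independence pattern of a collider survives. They left open how the graph could be recovered.

These findings explain why existing methods fail. They do not say whether the causal relations have disappeared from the data or have only taken another form. We therefore ask: **which causal relations can be recovered from aggregated i.i.d. data by any method, and from how many samples?**

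### 1.1 Contributions

We work with the time-delayed model itself, without an instantaneous approximation.

1. **Direct causes survive every finite aggregation.** For any $k\ge2$, an explicit functional of the joint law of two aggregates equals $k-1$ times the strength of the direct edge between them (Theorem 3.3). This identifies the graph for all additive mechanisms in our class, and for generic non-additive ones. Cycles and hidden components are allowed.
2. **Each regular model needs only polynomially many samples.** One estimator, which is not given $k$, recovers the graph once $n\ge k^c$. The exponent depends on the model (Theorem 3.5).
3. **Imitation is characterized exactly.** A graph $G'$ can imitate every model on $G$ to every polynomial accuracy if and only if each descendant set of $G$ lies in a descendant set of $G'$ (Theorem 4.2).
4. **There is no intermediate regime.** For every growth rate of $k$ and every feature of the graph, Theorem 4.3 decides whether consistent estimation is possible. This is our main result.

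### 1.2 Related work

Gong et al. (2017) study identification of linear non-Gaussian autoregressions from aggregated time series. Fan et al. (2024) give conditions under which aggregation preserves functional form or conditional independence. Luo, Sun and Zhang (2026) study the same two properties for sums over independent cells, where their positive results concern affine equations. Our identification result requires neither property.

The closest threshold result is that of Liu and Chen (2026), for marginal tables computed from batches of independent categorical rows. They also use cumulants, and their threshold is a fixed power of the batch size. Our summands are continuous and serially dependent, and no fixed power suffices.

The equivalence relation in Theorem 4.3 is known for acyclic graphs as unconditional equivalence (Markham et al., 2022). It is defined there by marginal independences alone. We prove that it describes the limit of all methods under high aggregation.

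Several ideas in the proofs have precedents. Identification through tails is used by Chamberlain (1986) and, for linear heavy-tailed causal models, by Gnecco et al. (2021). Li, Shen and Pan (2024) use sublinear mechanisms to handle confounding in unaggregated data. Our estimator searches an enumeration of compact sets, in the spirit of Dembo and Peres (1994). Evans (2018) perturbs an independent law to find the dimension of latent variable models. Shah and Peters (2020) hide one variable in the fine digits of another to obtain approximate imitation. Aggregation magnifies any fixed approximation error, so our construction must match cumulants exactly.

## 2 Preliminary

### 2.1 The Nonlinear VAR Model and Its Aggregates

Write $\overline{\mathbb R}=[-\infty,\infty]$.

**Definition 2.1 (Model).** A model $M$ consists of a continuous map $f:\overline{\mathbb R}^d\to\mathbb R^d$ and probability densities $p_1,\dots,p_d$. Each density is bounded, continuous and strictly positive, and has a moment generating function that is finite everywhere. The process of $M$ is the stationary Markov chain
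$$X_t=f(X_{t-1})+N_t,$$
where $N_{j,t}$ has density $p_j$, and the noise terms are independent of each other and of the past.

Continuity at infinity is what we mean by *saturating*. Equivalently, $f$ is a continuous function of $(\tanh x_1,\dots,\tanh x_d)\in[-1,1]^d$. On any given bounded region, $f$ can be an arbitrary continuous function. The stationary chain exists and is unique (Appendix A).

The aggregate is $S=X_1+\dots+X_k$, with coordinates $S_j$ and law $P_{M,k}$. The data are $n$ independent copies of $S$.

**Definition 2.2 (Summary Graph and Dependence Graph).** The summary graph $G$ has an edge $i\to j$, for $i\ne j$, when $f_j$ depends on $x_i$. Cycles are allowed. Dependence of a component on its own past is unrestricted and is not recorded. Each node counts as its own ancestor and descendant, and $\mathrm{De}_G(i)$ is the descendant set of $i$. The undirected *dependence graph* $\mathcal U(G)$ joins two nodes when they have a common ancestor.

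### 2.2 Expansion under High Aggregation

Let $K_k(\theta)=\log\mathbb E e^{\theta\cdot S}$.

**Proposition 2.3 (Expansion).** The limit $\Lambda(\theta)=\lim_k K_k(\theta)/k$ exists and is real analytic on $\mathbb R^d$. There are an analytic function $B$ and a number $\rho<1$ such that, uniformly on a complex neighborhood of $0$,
$$K_k(\theta)=k\Lambda(\theta)+B(\theta)+O(\rho^k)\qquad(k\to\infty).$$

The proof is in Appendix A. For a multi-index $\alpha$, we write $\Lambda_\alpha$ and $B_\alpha$ for the derivatives at $0$. The Hessian of $\Lambda$ at $0$ is the *long-run covariance matrix*.

## 3 Direct Edges: Recoverability with Enough Samples

### 3.1 Definitions

**Definition 3.1 (Edge Strength).** For $i\ne j$, let
$$\gamma_{ij}=\frac12\sum_{s,s'\in\{-1,1\}}\Big[\max_{x:\,x_j=s'\infty}s'f_j(x)\;-\max_{x:\,x_j=s'\infty,\ x_i=s\infty}s'f_j(x)\Big].$$
An edge $i\to j$ is *visible* if $\gamma_{ij}>0$. A model is visible if all its edges are.

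Each bracket is nonnegative, and $\gamma_{ij}=0$ when the edge is absent. Visibility thus plays the role of faithfulness.

**Proposition 3.2 (Visibility Is Typical).**

1. If $f_j(x)$ is $g(x_i)$ plus a function of the other coordinates, then $\gamma_{ij}=\max g-\min g$. In particular, every model with $f_j(x)=\sum_i f_{ji}(x_i)$ is visible.
2. Among mechanisms whose graph is contained in a given $G$, those with $\gamma_{ij}>0$ on every edge of $G$ form an open dense set in the supremum norm.

### 3.2 An Identification Formula

Let $e_1,\dots,e_d$ be the coordinate vectors. For a function $F$ on $\mathbb R^d$, put
$$D_{ij}F=\frac12\sum_{s,s'\in\{-1,1\}}\lim_{\varepsilon\downarrow0}\lim_{r\to\infty}\frac{F(rs\varepsilon e_i)+F(rs'e_j)-F(rs\varepsilon e_i+rs'e_j)}{r}.$$

**Theorem 3.3 (Identification of Direct Edges).** In every model these limits exist for $K_k$ and for $\Lambda$, and
$$D_{ij}K_k=(k-1)\gamma_{ij},\qquad D_{ij}\Lambda=\gamma_{ij}.$$
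In a visible model with unknown $k\ge2$, the law of $(S_i,S_j)$ therefore determines whether $i\to j$.

Appendix B proves Proposition 3.2 and Theorem 3.3. The idea is as follows. Weighting paths by $e^{rS_j}$ sends component $j$ to infinity and selects the parent values that maximize $f_j$. The much weaker weight $e^{\varepsilon rS_i}$ still sends component $i$ to infinity. If $i$ is a parent of $j$, the two demands conflict, and the cost has order $r$ however small $\varepsilon$ is. A mediator or a confounder contributes only order $\varepsilon r$, because its own noise can take it to whichever value $j$ favors. The factor $k-1$ counts the cause–effect pairs inside one window.

The formula uses no other component, so all the others may be hidden. Some restriction on the mechanisms is necessary. With standard Gaussian noise, the linear system $X_{1,t}=N_{1,t}$, $X_{2,t}=aX_{1,t-1}+\sqrt{1-a^2}\,N_{2,t}$ has an aggregated law that is symmetric in its two coordinates for every $k$.

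### 3.3 Estimation

Theorem 3.3 involves events that are exponentially rare in $k$. However, $\Lambda$ is analytic, so the same information is contained in the cumulants, each of which can be estimated at polynomial cost.

**Definition 3.4 (Regular Model).** A model is *regular* if, for some integer $L\ge1$, each $p_j$ is $L$-Lipschitz and
$$|f(x)|\le L,\qquad |f(x)-f(x')|\le L\sum_i|\arctan x_i-\arctan x_i'|^{1/L},$$
$$e^{-L(1+|y|^L)}\le p_j(y)\le Le^{-|y|^{1+1/L}}.$$

In this subsection only the coordinates in $O=\{1,\dots,d_0\}$ need be observed, and $d$, $L$ and $k$ are unknown. For a graph $H$ on $O$, let $\mathcal C(d,L,H)$ be the set of $d$-dimensional models that are regular with constant $L$, induce the graph $H$ on $O$, and have $\gamma_{ij}\ge1/L$ on the edges of $H$. Enumerate these sets as $\mathcal C_1,\mathcal C_2,\dots$. Their union contains every regular model whose edges within $O$ are visible.

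Let $\alpha$ range over the nonzero multi-indices supported on $O$, and fix weights $\omega_\alpha>0$ with sum $1$. Write $\mu_\alpha(M,k)=\mathbb E S^\alpha$, and let $\hat\mu_\alpha$ be the sample moment. Call $(M',k')$ *compatible* with the data if $2\le k'\le(1+\hat\mu_{2e_1})\log n$ and
$$|\hat\mu_\alpha-\mu_\alpha(M',k')|^2\le \frac{\mu_{2\alpha}(M',k')}{\omega_\alpha\sqrt n}\quad\text{for all }\alpha.\tag{1}$$
The estimator $\hat G$ returns the graph $H$ of the first set that contains the model of a compatible pair. If there is none, it returns the empty graph.

**Theorem 3.5 (Polynomial Recovery).** For each $J$ there is $c_J<\infty$ with the following property. If $M\in\mathcal C_1\cup\dots\cup\mathcal C_J$, $k\ge2$ and $n\ge k^{c_J}$, then $\hat G$ equals the graph induced on $O$ with probability at least $1-n^{-1/2}$.

The proof is in Appendix C.

## 4 Imitation: Recoverability with a Polynomial Sample Budget

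We now take all components to be observed. We ask what can be learned when $n$ is bounded by a power of $k$ that does not depend on the model.

### 4.1 Definitions and Problem Formulation

Let $\mathcal M_d$ be the class of regular visible models on $d$ nodes in which any two nodes with a common ancestor have nonzero long-run covariance. Every directed graph occurs in this class (Appendix E).

**Definition 4.1 (Recoverable Feature).** Fix aggregation factors $k_n\ge2$. A function $\Theta$ of the summary graph is *recoverable* if there are estimators $\hat\Theta_n$, based on $n$ independent draws from $P_{M,k_n}$, such that $\Pr(\hat\Theta_n=\Theta(G))\to1$ for every $M\in\mathcal M_d$.

The convergence need not be uniform in $M$. An impossibility proof must therefore use fixed models, and cannot let an edge become weaker as $n$ grows.

### 4.2 Necessary and Sufficient Conditions

Write TV for total variation distance.

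**Theorem 4.2 (Necessary and Sufficient Condition for Imitation).** For directed graphs $G$ and $G'$ on the same nodes, the following are equivalent.

(i) Every descendant set of $G$ is contained in a descendant set of $G'$.

(ii) For every model $M$ with graph $G$ and every $c>0$, there is a model $M'$ with graph $G'$ such that
$$\mathrm{TV}(P_{M,k},P_{M',k})=O(k^{-c})\qquad(k\to\infty).$$
Moreover, $M'$ can be chosen regular and visible, with smooth mechanisms, Gaussian noise, and the same long-run covariance matrix as $M$.

(iii) For every model $M$ with graph $G$, there is a model $M'$ with graph $G'$ such that $\mathrm{TV}(P_{M,k},P_{M',k})\to0$.

The proof is in Appendix D. The imitator $M'$ does not depend on $k$, and $M$ may have arbitrarily strong edges. In the construction, some nodes of $G'$ generate the randomness of $M$ in advance and pass it to their descendants through small variations in their values. This gives an approximate copy of $M$. A fixed point argument then removes all error from finitely many cumulants.

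**Theorem 4.3 (Necessary and Sufficient Condition for Recoverability).** Let $k_n\ge2$ be any sequence. A feature $\Theta$ is recoverable if and only if at least one of the following holds:

1. $\log n/\log k_n\to\infty$;
2. $\Theta(G)$ depends on $G$ only through $\mathcal U(G)$.

The proof is in Appendix E.

**Remark 4.4 (Chain, Fork and Collider).** The collider $1\to2\leftarrow3$ is the only graph with its dependence graph, so it is recoverable in both regimes. Chains, forks and complete graphs on three nodes all have the same dependence graph. Below the threshold, the contrast that Fan et al. (2024) found for conditional independence tests therefore holds for every method. Above the threshold it disappears.

**Remark 4.5 (Skeleton Priors).** Fan et al. suggest supplying the skeleton and then orienting colliders. Below the threshold this cannot work in general. The diamond with edges $1\to2\to4$ and $1\to3\to4$ has the same skeleton as its reversal but a different collider. By Theorem 4.2, each imitates the other.

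## 5 Conclusion and Limitation

In the class studied here, aggregation leaves every visible edge identifiable. What it changes is the number of samples required. Superpolynomially many samples reveal the whole graph. With any fixed polynomial number, only the common-ancestor pairs can be recovered throughout the class.

Limitations: the results assume one lag, saturating mechanisms, light-tailed additive noise of full support, and independent windows. They identify edges and their relative strengths, not the mechanisms. The estimator is not a practical algorithm, and the exponents $c_J$ are not explicit. The imitating models use self-dependence and vary on fine scales. Known bounds on the regularity constant and the edge strengths restrict this, and Theorem 3.5 then gives a single exponent.

## A Proofs for the Preliminary Results

**Reset representation.** We use a nodewise version of the splitting construction of Athreya and Ney (1978). It requires only that $f$ be bounded and measurable. Choose $\beta\in(0,1)$ such that $p_j(y-v)\ge\beta$ for all $j$, all $y\in[0,1]$ and all $|v|\le\|f\|_\infty$.

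At each time $t$, node $l$ owns the following independent *inputs*:

- a uniform variable $V_{l,t}$ on $[0,1]$;
- a Bernoulli$(\beta/d)$ coin $I_{l\to j,t}$ for each $j$ that is $l$ itself or a child of $l$.

Node $j$ is *reset* at time $t$ if some coin $I_{l\to j,t}$ equals $1$. This has probability $\beta_j\le\beta$. If $j$ is reset, put $X_{j,t}=V_{j,t}$. Otherwise, apply to $V_{j,t}$ the quantile function of the density
$$\frac{p_j(y-f_j(X_{t-1}))-\beta_j1_{[0,1]}(y)}{1-\beta_j}.$$
This produces the transition law of the model.

A *total reset* is a time at which all nodes are reset. Total resets occur independently, with probability $\pi\ge(\beta/d)^d$, and each one erases the past. Hence the stationary chain exists and is unique, and $X_t$ is a function of the inputs since the last total reset. Component $j$ uses only inputs owned by ancestors of $j$.

**Short memory.** A family of stationary processes has *short memory* if two conditions hold. First, each absolute moment is bounded over the family. Second, the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge g}$ is within $C\rho^g$ in total variation of the product of its marginals, with common constants $C$ and $\rho<1$.

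Given $\alpha$ with $|\alpha|=q$, let $j_1,\dots,j_q$ list each $j$ exactly $\alpha_j$ times. For $\mathbf t\in\mathbb Z^q$, let $\kappa(\mathbf t)$ be the joint cumulant of $Y_{j_1,t_1},\dots,Y_{j_q,t_q}$. Define
$$\Lambda_\alpha(Y)=\sum_{\min\mathbf t=0}\kappa(\mathbf t),\qquad B_\alpha(Y)=-\sum_{\min\mathbf t=0}(\max\mathbf t)\,\kappa(\mathbf t).\tag{2}$$
Let $\Phi_m(Y)$ be the vector of all $\Lambda_\alpha$ with $1\le|\alpha|\le m$ and all $B_\alpha$ with $2\le|\alpha|\le m$. Note that $B_\alpha=0$ when $|\alpha|=1$.

**Lemma A.1.** In a family with short memory, the series (2) converge. The $\alpha$-cumulant of $Y_1+\dots+Y_k$ equals $k\Lambda_\alpha+B_\alpha$ up to an error that is uniformly exponentially small in $k$. Within the family, $\Phi_m$ is bounded, and convergence of finite-dimensional distributions implies convergence of $\Phi_m$.

*Proof.* Suppose $\min\mathbf t=0<\max\mathbf t$, and split the times at their largest gap $g\ge(\max\mathbf t)/q$. Replace the later variables by an independent copy. This makes the cumulant zero. By coupling and Cauchy–Schwarz, it changes each mixed moment by $O(\rho^{g/2})$. Thus $|\kappa(\mathbf t)|\le C_q\rho^{(\max\mathbf t)/(2q)}$.

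The cumulant of the sum is $\sum_{\min\mathbf t=0}(k-\max\mathbf t)_+\kappa(\mathbf t)$, which gives the expansion. The last claim follows from uniform integrability and dominated convergence. ∎

Call a family of chains *uniform* if its members share a bound on $f$, a value of $\beta$, and bounds on each noise moment. Bounded measurable mechanisms are allowed here.

**Lemma A.2.** A uniform family has short memory. Within it, the following hold with common positive constants.

(a) If mechanisms converge in $L^1_{\rm loc}$ and noise densities converge locally uniformly, then finite-dimensional distributions converge.

(b) $ck\le\operatorname{Var}S_j\le Ck$.

(c) For $k\ge3$, $|\mathbb Ee^{\mathrm iu\cdot S}|\le|\mathbb Ee^{\mathrm iu\cdot N_k}|\,e^{-ck\min(|u|^2,1)}$.

*Proof.* Short memory holds because a total reset occurs in $[1,g]$ except with probability $(1-\pi)^g$.

(a) Start all chains at time $-g$ from one fixed density. Their laws at positive times are within $(1-\pi)^g$ of the stationary laws. On a finite time interval, every subsequence has a further subsequence along which the joint densities converge almost everywhere. Apply Scheffé's lemma and let $g\to\infty$.

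(b) Condition on the coins. If $t$ and $t+1$ are both total resets, then $X_t$ is uniform on $[0,1]^d$ and independent of the rest of the process. Hence $\operatorname{Var}S_j\ge k\pi^2/12$. Lemma A.1 gives the upper bound.

(c) The variable $N_k$ is independent of $S-N_k=X_1+\dots+X_{k-1}+f(X_{k-1})$. Apply the observation in (b) to the disjoint pairs $(2s-1,2s)$ with $2s\le k-1$. The characteristic function of $S-N_k$ then has modulus at most
$$(1-\pi^2+\pi^2|\chi(u)|)^{\lfloor(k-1)/2\rfloor},$$
where $\chi$ is the characteristic function of the uniform law on the cube. Finally, $1-|\chi(u)|\ge c\min(|u|^2,1)$. ∎

**Proof of Proposition 2.3.** We use the operator method of Nagaev (1957). Let $Q=f(\overline{\mathbb R}^d)$, which is compact, and let $p$ be the joint noise density. On $C(Q)$ define
$$(\mathcal L_\theta g)(v)=\int p(y-v)e^{\theta\cdot y}g(f(y))\,dy.$$
Then $e^{K_k(\theta)}=\mathbb E(\mathcal L_\theta^k1)(f(X_0))$. The family is entire in $\theta$, since the noise has all exponential moments. Each operator is compact, since $v\mapsto p(y-v)e^{\theta\cdot y}$ is continuous into $L^1(dy)$. For real $\theta$, it maps nonzero nonnegative functions to strictly positive ones.

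The Krein–Rutman theorem (Deimling, 1985, Theorem 19.3) applies to such an operator. It states that the spectral radius $\lambda(\theta)>0$ is an algebraically simple eigenvalue with a strictly positive eigenfunction, and that all other eigenvalues have smaller modulus. Comparing $1$ with this eigenfunction gives $K_k/k\to\log\lambda$.

An isolated simple eigenvalue of an analytic family is locally analytic, and so is its projection $\Pi_\theta$ (Kato, 1966, Chapter VII). Hence $\Lambda=\log\lambda$ is real analytic. Near $0$ we have $\mathcal L_\theta^k=\lambda(\theta)^k\Pi_\theta+O(\rho_0^k)$ with $\rho_0<1$, while $\lambda(0)=1$ and $\Pi_01=1$. The expansion follows on a smaller neighborhood, with $B(\theta)=\log\mathbb E(\Pi_\theta1)(f(X_0))$. ∎

By Lemma A.1, the derivatives of $\Lambda$ and $B$ at $0$ agree with (2).

## B Proofs for the Identification Formula

**Proof of Proposition 3.2.** In the additive case, the bracket in Definition 3.1 equals $\max(s'g)-s'g(s\infty)$. Its sum over $s'$ is $\max g-\min g$.

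In general, $\gamma_{ij}$ is continuous in the supremum norm. If it vanishes, then $f_j$ has the same maximum on $\{x_j=\infty,x_i=\infty\}$ as on $\{x_j=\infty,x_i=-\infty\}$. Adding $\eta\tanh x_i$ separates these maxima by $2\eta$. So $\{\gamma_{ij}>0\}$ is open and dense for each edge, and so is the finite intersection of these sets. ∎

**Proof of Theorem 3.3.** Let $N$ be one noise vector. Put $\psi(\theta)=\log\mathbb Ee^{\theta\cdot N}$ and
$$A_\theta(v)=\mathbb E\,e^{\theta\cdot N-\psi(\theta)}e^{\theta\cdot f(v+N)},\qquad v\in Q.$$
Write $S=f(X_0)+\sum_{t=1}^{k-1}(N_t+f(X_t))+N_k$. Conditioning backward in time gives
$$(k-1)\log\inf_QA_\theta\le K_k(\theta)-k\psi(\theta)-\log\mathbb Ee^{\theta\cdot f(X_0)}\le(k-1)\log\sup_QA_\theta.\tag{3}$$

Let $E_\theta$ be the face of $\overline{\mathbb R}^d$ on which $x_l=\operatorname{sgn}(\theta_l)\infty$ whenever $\theta_l\ne0$. Put $h(\theta)=\max_{E_\theta}\theta\cdot f$. We claim that
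$$r^{-1}\log A_{r\theta}(v)\to h(\theta)\quad\text{uniformly in }v\in Q.\tag{4}$$

Let $\Pr_r$ be the law of $N$ weighted by $e^{r\theta\cdot N-\psi(r\theta)}$. Its coordinates are independent, and those with $\theta_l=0$ keep their original laws. If $\theta_l\neq0$, then for all $a<a'$,
$${\Pr}_r(\operatorname{sgn}(\theta_l)N_l\le a)\le\frac{e^{-r|\theta_l|(a'-a)}}{\Pr(\operatorname{sgn}(\theta_l)N_l>a')}.$$
Since $a'$ is arbitrary, the left side decays faster than every exponential in $r$.

Fix $\delta>0$, and use uniform continuity to choose $a$ large. Outside the exceptional events just bounded, $\theta\cdot f(v+N)$ is then within $\delta$ of its value at the projection of $v+N$ onto $E_\theta$. As $f$ is bounded, the upper limit in (4) is at most $h(\theta)+\delta$.

The unweighted coordinates have positive continuous densities. So, with probability bounded below uniformly in $v$ and $r$, the projection lies in the open part of $E_\theta$ where $\theta\cdot f>h(\theta)-\delta$. The lower limit is thus at least $h(\theta)-2\delta$. This proves (4).

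Since $X_0$ has a positive density, $r^{-1}\log\mathbb Ee^{r\theta\cdot f(X_0)}\to h_0(\theta):=\max_{\overline{\mathbb R}^d}\theta\cdot f$. Apply (4) to (3), and also to the limit of (3) after division by $k$. This yields
$$K_k(r\theta)=k\psi(r\theta)+rh_0(\theta)+(k-1)rh(\theta)+o(r),$$
$$\Lambda(r\theta)=\psi(r\theta)+rh(\theta)+o(r).$$

The terms in $\psi$ cancel in $D_{ij}$, because $\psi$ is a sum over coordinates. The terms in $h_0$ vanish as $\varepsilon\downarrow0$, because $h_0$ is continuous and $h_0(0)=0$. Also $h(s\varepsilon e_i)=O(\varepsilon)$. Finally, $h(s'e_j)$ and $\lim_{\varepsilon\downarrow0}h(s\varepsilon e_i+s'e_j)$ are the two maxima in Definition 3.1. ∎

## C Proof for Polynomial Recovery

Each $\mathcal C_J$ is a uniform family. It is compact under uniform convergence, by Arzelà–Ascoli and the continuity of $\gamma_{ij}$. By Chebyshev's inequality, the true pair violates (1) with probability at most $\sum_\alpha\omega_\alpha n^{-1/2}=n^{-1/2}$. It suffices to find $c_J$ such that, when $n\ge k^{c_J}$, the output is correct whenever the true pair satisfies (1).

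Suppose there is no such exponent. For each $\ell$, we then have a model $M_\ell$ in the first $J$ sets, integers $k_\ell\ge2$ and $n_\ell\ge k_\ell^\ell$, and data for which $(M_\ell,k_\ell)$ satisfies (1) but the output is wrong. Note that $n_\ell\to\infty$ and $k_\ell=n_\ell^{o(1)}$.

On the first $J$ sets, $|\mu_\alpha(M,k)|\le C_\alpha k^{|\alpha|}$. So each sample moment is within $n_\ell^{-1/4+o(1)}$ of the true moment. By Lemma A.2(b), the true pair is compatible for large $\ell$.

The output therefore comes from a compatible pair $(M'_\ell,k'_\ell)$, where $M'_\ell$ lies in the first $J$ sets and has a different graph on $O$. Compatibility gives $k'_\ell\le Ck_\ell^2\log n_\ell=n_\ell^{o(1)}$. For each fixed $\alpha$, the moments of the two pairs are thus at most $n_\ell^{o(1)}$ in size and differ by at most $n_\ell^{-1/4+o(1)}$. Cumulants are polynomials in moments, so the difference of each cumulant tends to zero. Applied to the variance, this shows that $k'_\ell/k_\ell$ stays bounded away from $0$ and $\infty$.

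Pass to a subsequence on which $M_\ell\to M$ and $M'_\ell\to M'$, each within one fixed set. The limits have different graphs on $O$, and all edges of these graphs are visible. After passing to a further subsequence, one of two cases holds.

- **The factors $k_\ell=k$ and $k'_\ell=k'$ are constant.** By Lemma A.2(a), the observed aggregates of $(M,k)$ and $(M',k')$ have the same moments, and hence the same moment generating function. Theorem 3.3 gives $(k-1)\gamma_{ij}=(k'-1)\gamma'_{ij}$ for $i,j\in O$.
- **The factors tend to infinity, and $k'_\ell/k_\ell\to\tau\in(0,\infty)$.** Lemmas A.1 and A.2(a) give $\Lambda_\alpha=\tau\Lambda'_\alpha$ for every $\alpha$ supported on $O$. By analyticity, $\Lambda=\tau\Lambda'$ on $\mathbb R^O$. Theorem 3.3 gives $\gamma_{ij}=\tau\gamma'_{ij}$ for $i,j\in O$.

In both cases the graphs on $O$ agree, a contradiction. ∎

## D Proof for the Imitation Theorem

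**Lemma D.1.** If two $d$-dimensional models have the same $\Phi_m$, then
$$\mathrm{TV}(P_{M,k},P_{M',k})=O\big(k^{d/2+1-(m+1)/3}\big).$$

*Proof.* On $|u|\le k^{-1/3}$, Proposition 2.3 shows that the logarithms of the two characteristic functions differ by $O(k|u|^{m+1}+\rho^k)$. These logarithms have nonpositive real parts, so the characteristic functions differ by $O(k^{1-(m+1)/3})$.

Outside this ball, both have $L^2$ norm $O(e^{-ck^{1/3}})$. This follows from Lemma A.2(c), since bounded densities are square integrable. By Plancherel's theorem, the aggregated densities differ by $O(k^{1-(m+1)/3})$ in $L^2$.

By Chernoff's bound, both laws have exponentially small mass outside a ball of radius $Ck$. Apply Cauchy–Schwarz on that ball. ∎

### D.1 Proof that (i) implies (ii)

Fix $m\ge2$, and let $X$ be the process of $M$. By Lemma D.1, it suffices to construct a model of the required kind whose $\Phi_m$ equals $\Phi_m(X)$ exactly. Steps 1 and 2 build processes whose values of $\Phi_m$ fill a ball around $\Phi_m(X)$. Steps 3 to 5 approximate them by models on $G'$. Step 6 finds an exact match.

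**Step 1: Reassigning the inputs.** For each node $l$, choose $o(l)$ with $\mathrm{De}_G(l)\subseteq\mathrm{De}_{G'}(o(l))$. In the reset representation of $X$, transfer the inputs of $l$ to the owner $o(l)$. Component $j$ now uses only inputs owned by its $G'$-ancestors.

Every process constructed below has this property, as does every chain whose graph is contained in $G'$. Call $\alpha$ *connected* if its support induces a connected subgraph of $\mathcal U(G')$. If $\alpha$ is not connected, the components in its support split into two independent groups. Then $\Lambda_\alpha=B_\alpha=0$ for all these processes. We delete these coordinates from $\Phi_m$.

**Step 2: Prescribing the cumulants.** Call $(j,t)$ *marked* if $I_{j\to j,t}=0$ and all coins $I_{j\to l,s}$ equal $1$ for $s=t+1,t+2,t+3$. Marks of one node are at least four steps apart. At a mark, the pair $(X_{j,t+1},X_{j,t+2})$ equals $(V_{j,t+1},V_{j,t+2})$. It affects nothing else, because $j$ and its $G$-children are reset at times $t+2$ and $t+3$. Given the coins, the marked pairs are therefore independent, uniform on $[0,1]^2$, and independent of all other coordinates. We shall replace these pairs.

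Let $\nu$ be the product Gauss–Legendre probability measure on $[0,1]^2$, with $m+1$ nodes per axis. It has finite support, and it has the moments of the uniform law up to degree $m$. The monomials of degree at most $m$ are linearly independent on its support. So there are functions $h_v$, for $v\in\mathbb N^2$ with $|v|\le m$, such that
$$\int y^{v'}h_v(y)\,d\nu(y)=1\{v=v'\}\qquad(|v'|\le m).$$

For each connected $\alpha$ with $|\alpha|\le m$, define the following *patterns* on its support.

- The pattern $a^0(\alpha)$ assigns the exponent $a_j=(\alpha_j,0)$ to each node $j$.
- If $|\alpha|\ge2$, the pattern $a^1(\alpha)$ is the same, except that one chosen node $j_*$ receives $(\alpha_{j_*}-1,1)$.

A pattern $a$ with support $J_a$, placed at time $t$, stands for the monomial $\prod_{j\in J_a}Y_{j,t+1}^{a_{j,1}}Y_{j,t+2}^{a_{j,2}}$. There are as many patterns as coordinates of $\Phi_m$.

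For each pattern, choose a spanning tree of $J_a$ in $\mathcal U(G')$. At each time, put an independent fair sign on each edge of each tree. Let that sign be owned by a common $G'$-ancestor of the endpoints. Let $\zeta_{a,j,t}$ be the product of the signs at $j$ in the tree of $a$, with the empty product equal to $1$. Some tree edge leaves every proper nonempty subset of $J_a$. Hence, for $A\subseteq J_a$,
$$\mathbb E\prod_{j\in A}\zeta_{a,j,t}=1\{A=\emptyset\text{ or }A=J_a\}.\tag{5}$$

Let $z=(z_a)$ be a small real vector. Put $z_{a,j}=|z_a|^{1/|J_a|}$, multiplied by $\operatorname{sgn}z_a$ for one fixed $j\in J_a$. Then $\prod_jz_{a,j}=z_a$. Define $Y^z$ from $X$ by replacing each marked pair $(j,t)$ with a fresh draw from the probability measure
$$\Big(1+\sum_{a:\,j\in J_a}\zeta_{a,j,t}\,z_{a,j}\,h_{a_j}\Big)\nu.\tag{6}$$
To implement this, let $o(j)$ draw at every time $t$ one independent sample for each possible value of $(\zeta_{a,j,t})_a$. The actual signs select the sample that is used. These new inputs take finitely many values, and their laws are continuous in $z$.

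Consider a monomial in $Y^z$ of degree $q\le m$. Condition on the coins, the signs and the unmarked coordinates. A marked pair $(j,t)$ on which the monomial has exponent $v$ contributes the factor
$$\int y^v\,d\nu+\sum_{a:\,j\in J_a}\zeta_{a,j,t}\,z_{a,j}\,1\{v=a_j\}.$$
Expand the product of these factors and average over the signs. By (5), a term survives only if each $(a,t)$ is selected by all nodes of $J_a$ or by none.

The moment therefore equals that of $X$ plus a polynomial in $z$. Each term of this polynomial is a multiple of a nonempty product of variables $z_a$, whose placed patterns occupy disjoint pairs and divide the monomial. Patterns of degree above $q$ do not appear. A pattern $a$ of degree $q$ appears only when the monomial is a time shift of $a$. It then contributes $\pi_az_a$, where $\pi_a>0$ is the probability that all nodes of $J_a$ are marked at a given time.

A cumulant is the corresponding moment plus a polynomial in lower moments. Writing $a^0,a^1$ for the patterns of $\alpha$, equation (2) gives
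$$\Lambda_\alpha(Y^z)=\Lambda_\alpha(X)+\pi_{a^0}z_{a^0}+\alpha_{j_*}\pi_{a^1}z_{a^1}+R_\alpha,$$
$$B_\alpha(Y^z)=B_\alpha(X)-\alpha_{j_*}\pi_{a^1}z_{a^1}+R'_\alpha.$$
Here $R_\alpha$ and $R'_\alpha$ depend only on the $z_a$ of degree below $|\alpha|$, and they vanish at $0$. For $|\alpha|=1$, omit $a^1$ and the second equation.

The family $Y^z$ has short memory. Its values at times $t\le0$ use inputs up to time $2$. For $g\ge5$, its values at times $t\ge g$ use only later inputs whenever a total reset occurs in $[3,g]$. By Lemma A.1, the series above converge, and $R_\alpha,R'_\alpha$ are continuous.

We can now solve the equations in order of increasing degree. This gives $\delta>0$ and a continuous map $w\mapsto z(w)$ such that
$$\Phi_m(Y^{z(w)})=\Phi_m(X)+w\qquad(|w|\le\delta).\tag{7}$$

The approximations below all use the following consequence of Lemma A.1. Suppose that processes $Y^{w,\ell}$ and their limits $Y^{w,\infty}$ form a family with short memory. Suppose also that $Y^{w_\ell,\ell}\to Y^{w,\infty}$ in finite-dimensional distributions whenever $w_\ell\to w$. Then $\Phi_m$ converges uniformly on the ball $|w|\le\delta$.

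**Step 3: Finite alphabets.** Fix $R\ge2$. Replace each unmarked coordinate $X_{j,t}$ by its conditional expectation given the coins and the first $R$ binary digits of the variables $V$, at times $t-R,\dots,t$.

By independence, this expectation uses only inputs owned by $G'$-ancestors of $j$. It does not use inputs preceding a total reset at or before time $t$. Together with Jensen's inequality, this gives short memory uniformly in $R$ and $w$. By martingale convergence, the expectation tends to $X_{j,t}$ as $R\to\infty$.

Fix $R$ so large that $\Phi_m$ changes by at most $\delta/4$ for all $w$. The resulting process has the form
$$Y_{j,t}=g_j\big(\xi_{o,s}:\ o\text{ a }G'\text{-ancestor of }j,\ t-R\le s\le t+2\big).\tag{8}$$
The *symbol* $\xi_{o,s}$ collects the finite-valued inputs owned by $o$ at time $s$. Symbols are independent over $o$ and i.i.d. over $s$. Their laws are continuous in $w$, while their alphabets and the functions $g_j$ do not depend on $w$.

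**Step 4: Transmission along $G'$.** Put $T=R+d+2$. Give node $j$ a finite state $W_j$, consisting of one word of $T$ symbols for each of its ancestors $o$. Update all states simultaneously, as follows.

- Node $j$ drops the oldest symbol of its own word and appends a fresh one.
- For each ancestor $o\ne j$, it copies the word for $o$ from a fixed parent that is one step closer to $o$.

After $T+d$ steps, the states depend only on the fresh symbols. In the stationary version, index the symbols so that the word of $o$ for itself at time $t$ covers the times $t-R,\dots,t+d+1$. Each descendant holds this word with a delay of at most $d-1$. So (8) is a function $g_j(W_{j,t})$ of the state of node $j$.

Choose an injective real function $\mathrm{code}_j$ on the states of $j$, close to $g_j$. The processes involved are bounded and finitely dependent. A sufficiently close choice therefore changes $\Phi_m$ by at most $\delta/4$ for all $w$.

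For $\sigma>0$, define a mechanism $F^w_j(x)$ by three operations.

1. For $i=j$ and each $G'$-parent $i$ of $j$, decode $x_i$ as the state $\hat W_i$ with the nearest code value, breaking ties by a fixed rule.
2. Apply the standard normal distribution function to $(x_j-\mathrm{code}_j(\hat W_j))/\sigma$. Convert the result to a symbol, using consecutive subintervals of $[0,1]$ whose lengths are the probabilities of $\xi_{j,s}$.
3. Update the state of $j$ with this as its fresh symbol, and return the code of the new state.

The map $F^w$ is bounded and measurable, and its graph is contained in $G'$. It is continuous in $w$ with respect to $L^1_{\rm loc}$.

Consider the chain $X'_t=F^w(X'_{t-1})+\sigma Z_t$, where $Z_t$ is standard Gaussian. It has the form $X'_t=\mathrm{code}(W'_t)+\sigma Z_t$. Call $t$ *good* if every $|\sigma Z_{j,t}|$ is less than half the smallest gap between code values. At a good time, decoding is correct and the fresh symbols are functions of $Z_t$ alone. The update is then exactly that of the finite-state system driven by $Z$.

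A run of $T+d$ good times thus erases the past. Good times are independent, and their probability tends to $1$ as $\sigma\to0$. For small $\sigma$, these chains consequently have short memory, and they converge to $\mathrm{code}(W_t)$ in the sense required after (7). Fix $\sigma$ so that $\Phi_m$ changes by at most $\delta/4$.

**Step 5: Smoothing.** Regard $F^w_j$ as a function of $x_j$ and its parent coordinates. Set it to zero outside the cube of radius $1/\eta$, and convolve it with a smooth compactly supported probability kernel of scale $\eta$. Then add
$$\eta\sum_{i:\,i\to j\text{ in }G'}\tanh x_i.$$
Together with the noise $\sigma Z_t$, this defines a smooth regular model $M^w$. The convolved part vanishes when $x_j=\pm\infty$, so $\gamma_{ij}=2\eta$ on each edge of $G'$. Hence $M^w$ is visible and has graph exactly $G'$.

These chains form a uniform family for $\eta\le1$. Their mechanisms converge in $L^1_{\rm loc}$ to $F^w$ when $\eta\to0$ and the parameter tends to $w$. By Lemma A.2(a), we can fix $\eta$ so that $\Phi_m$ changes by at most $\delta/4$. The same lemma shows that $w\mapsto\Phi_m(M^w)$ is continuous.

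**Step 6: Exact matching.** By (7) and the four error bounds, the continuous map
$$w\longmapsto w+\Phi_m(X)-\Phi_m(M^w)$$
sends the ball $|w|\le\delta$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi_m(M^w)=\Phi_m(X)$. Since $m\ge2$, the long-run covariance matrices agree. Taking $m$ large in Lemma D.1 proves (ii). ∎

### D.2 The remaining implications

Clearly (ii) implies (iii). Now suppose that (i) fails, so that some $D=\mathrm{De}_G(l)$ lies in no descendant set of $G'$. We use a covariance inequality of the type studied by Kela et al. (2020).

Take any model with graph $G'$, and let $Z_j$ be the standardized $S_j$. Reveal its inputs one owner at a time, and let $\Delta_oZ_j$ be the resulting martingale differences. We have $\Delta_oZ_j=0$ unless $j$ is a descendant of $o$. So, for each $o$, at most $|D|-1$ of the differences with $j\in D$ are nonzero. By orthogonality and Cauchy–Schwarz,
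$$\sum_{i,j\in D}\operatorname{Corr}(S_i,S_j)=\sum_o\mathbb E\Big(\sum_{j\in D}\Delta_oZ_j\Big)^2\le(|D|-1)|D|.\tag{9}$$

On $G$, choose a directed tree rooted at $l$ that spans $D$. Let $l$, and every node outside $D$, be standard Gaussian white noise. Let each other node copy its tree parent, clipped to $[-A,A]$, with Gaussian noise of variance $\sigma^2$. As $A\to\infty$ and $\sigma\to0$, the components in $D$ converge in $L^2$ to delayed copies of component $l$. Their range of dependence is bounded, so their long-run correlations tend to $1$.

Fix $A$ and $\sigma$ for which the long-run correlations violate (9). Add a small positive multiple of $\tanh x_i$ to $f_j$ for each edge $i\to j$ of $G$. By Lemmas A.1 and A.2, this gives a model $M$ with graph $G$ that still violates (9) in the limit.

Suppose $\mathrm{TV}(P_{M,k},P_{M',k})\to0$ for some $M'$ with graph $G'$. Let $S^*$ be an independent copy of $S$. By Lemma A.1, $(S-S^*)/\sqrt k$ has bounded fourth moments under both models. Its second moments therefore have the same limits, so the long-run covariance matrices agree. This contradicts (9), and (iii) fails. ∎

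## E Proof for the Recoverability Dichotomy

**Every graph occurs in $\mathcal M_d$.** Take Gaussian noise and $f_j(x)=\frac1{2d}\sum_{i\to j}\tanh x_i$. This model is regular and visible. Its mechanism is a contraction, so each $X_{j,t}$ is a nondecreasing function of the noise variables. It is strictly increasing in $N_{l,t-s}$ whenever $G$ has a directed path of length $s$ from $l$ to $j$.

By Harris's inequality, nondecreasing functions of independent variables have nonnegative covariance. If both are strictly increasing in one common variable, conditioning on that variable shows that the covariance is positive. Hence two nodes with a common ancestor have positive long-run covariance.

**Equal dependence graphs imply condition (i) of Theorem 4.2.** For acyclic graphs this is contained in Markham et al. (2022), and the argument extends to cycles. Call a node *initial* if its strongly connected component has no incoming edge. Every node descends from an initial node. The descendant set of an initial node is its closed neighborhood in the dependence graph.

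Suppose $\mathcal U(G)=\mathcal U(G')$. Let $l$ be initial in $G$, and let $o$ be an initial ancestor of $l$ in $G'$. Then $o$ lies in the closed neighborhood of $l$, so $o\in\mathrm{De}_G(l)$. Every node of $\mathrm{De}_G(l)$ thus shares the $G$-ancestor $l$ with $o$. It therefore lies in the closed neighborhood of $o$, which is $\mathrm{De}_{G'}(o)$.

**Sufficiency in Theorem 4.3.** Under condition 1, Theorem 3.5 recovers the whole graph.

Under condition 2, it suffices to recover $\mathcal U(G)$. For those $n$ with $k_n\le\log n$, use Theorem 3.5. For the others, join $i$ and $j$ when the sample covariance of $S_i$ and $S_j$, divided by $k_n$, exceeds $n^{-1/4}$ in absolute value. The sampling error is $O_P(n^{-1/2})$, because $(S-\mathbb ES)/\sqrt{k_n}$ has bounded fourth moments. The population value is zero when the two nodes have no common ancestor. Otherwise it tends to their nonzero long-run covariance.

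**Necessity in Theorem 4.3.** Suppose both conditions fail. Then $n\le k_n^c$ along a subsequence, for some $c>0$. There are also graphs with $\mathcal U(G)=\mathcal U(G')$ and $\Theta(G)\ne\Theta(G')$.

Choose $M\in\mathcal M_d$ with graph $G$. Theorem 4.2, with exponent $c+1$, gives a regular visible model $M'$ with graph $G'$ and the same long-run covariance matrix. Hence $M'\in\mathcal M_d$. Along the subsequence,
$$\mathrm{TV}\big(P_{M,k_n}^{\otimes n},P_{M',k_n}^{\otimes n}\big)\le Cn\,k_n^{-c-1}\le C/k_n\to0.$$
No estimator of $\Theta$ can be consistent at both models. ∎
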